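# The Minimax Regret of Monotone Policy Learning for Nonlinear Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a monotone treatment rule in two covariates can be learned, allowing for nonlinear welfare and an estimated propensity score. The answer depends on why the rule is monotone. If monotonicity is a constraint imposed on the policymaker, the minimax regret is of exact order $N^{-1/2}(\log N)^{3/4}$, and empirical welfare maximization attains it. If the first-best policy is itself monotone, the minimax regret is $N^{-1/2}(\log N)^{1/2}$ up to powers of $\log\log N$, and empirical welfare maximization is suboptimal. The faster rate is also attainable without any shape assumption, provided that the learned policy may be non-monotone. The procedure that attains it repeatedly squares wavelet coefficients to locate weak treatment effects. It then either evaluates the nearly optimal monotone policies accurately or constructs a policy that outperforms all of them.

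**Keywords:** Policy Learning; Minimax Regret; Monotone Policies; Nonlinear Welfare; Improper Learning

## 1 Introduction

Let $T\in\{0,1\}$ be a treatment, $Y^*(0)$ and $Y^*(1)$ the potential outcomes, and $X\in[0,1]^2$ a pair of covariates, such as education and earnings. A policymaker with welfare criterion $W$ observes $N$ individuals and wants to do nearly as well as the best member of

$$\Pi_\infty=\{1\{x_2\le f(x_1)\}: f\text{ non-increasing}\}.$$

This is the leading infinite-dimensional policy space in Mbakop and Tabord-Meehan (2021). It plays the same role in Ai, Wu and Zhang (2026), who treat nonlinear welfare with a machine-learned propensity score. Balancing their approximation error $2^{-\ell}$ against their estimation error $(2^\ell/N)^{1/2}$ gives regret $O(N^{-1/3})$. This leaves open what the best possible regret is, and whether maximizing estimated welfare achieves it.

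Ai, Wu and Zhang give two reasons for using $\Pi_\infty$: economic theory and fairness. The first is an assumption about the population, whereas the second is a restriction on the policymaker. We show that they lead to different rates. The minimax regret is $N^{-1/2}(\log N)^{\alpha+o(1)}$, with $\alpha$ as follows.

| | First-best policy is monotone | No shape assumption |
|---|---|---|
| Learned policy must be monotone | $1/2$ | $3/4$ |
| Learned policy is unrestricted | $1/2$ | $1/2$ |

The entry $3/4$ is sharp up to constants. The others are sharp up to powers of $\log\log N$, which we do not determine. The upper bound in the top-left cell is proved for criteria that are maxima of expected utilities. These include the mean, conditional value-at-risk and, after a transformation, the inverse coefficient of variation used by Ai, Wu and Zhang.

*Related Literature.* With one covariate, monotone rules form a VC class and the rate is $N^{-1/2}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). For linear welfare, bracketing arguments give regret $N^{-1/d}$ with $d\ge3$ covariates and $N^{-1/2}\log N$ with two (Kitagawa, Sakaguchi and Tetenov, 2021). Two covariates are the critical case of the entropy conditions in Mammen and Tsybakov (1999) and Audibert (2004). Every scale contributes equally there, and the usual single-scale lower bound gives only $N^{-1/2}$.

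Scott and Nowak (2006) give the rate $(\log N/N)^{1/d}$ for dyadic trees under a condition on the Bayes boundary. As we understand their argument, it sums a series over scales that is geometric only for $d\ge3$, and loses a further factor $\log N$ at $d=2$. It does not cover misspecified classes.

The exponent $3/4$ for the *uniform deviation* over monotone sets is due to Shor (1986) and Leighton and Shor (1989). We use their theorem, and our random boundaries adapt Shor's construction. The new points are that no monotone-valued learner avoids this exponent, that other learners do, and that $1/2$ is the limit.

Several other ideas have precedents. Detecting a weak signal along an unknown path is studied by Arias-Castro et al. (2008). Our repeated squaring resembles the higher-order changes of measure used for marginally relevant disorder (Giacomin, Lacoin and Toninelli, 2011). Reducing a nonlinear criterion to mixtures of linear solutions is familiar from Narasimhan et al. (2015).

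Section 2 presents the model, Section 3 the minimax rates, and Section 4 the procedure. Section 5 concludes. Proofs are in the Appendix.

## 2 Model

We observe an i.i.d. sample $(Y_i,X_i,T_i)_{i\le N}$ with $Y=Y^*(T)$, drawn from a distribution in a family $\mathcal P$. A general policy $\delta:[0,1]^2\to[0,1]$ gives the probability of treatment. Its regret is $W^*-W(\delta)$, where $W^*=\sup_{\pi\in\Pi_\infty}W(\pi)$. The constants below are uniform over $\mathcal P$.

**Assumption 2.1 (Design).** $(Y^*(0),Y^*(1))\perp T\mid X$. The propensity score $e^*$ takes values in $[\kappa,1-\kappa]$, and $X$ has a density bounded by $M$.

**Assumption 2.2 (Welfare).** For a fixed $q$ and an index set $\mathcal B$ with at most $N^M$ elements, there are known features $\varphi_\beta(y,x)\in[-M,M]^q$ and known $M$-Lipschitz functions $g_\beta$ such that, for every policy $\delta$,

$$\Big|W(\delta)-\max_{\beta\in\mathcal B}g_\beta(\vartheta_\beta(\delta))\Big|\le MN^{-1/2}.$$

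Here $\vartheta_\beta(\delta)=\mathbb E[\delta(X)\varphi_\beta(Y^*(1),X)+(1-\delta(X))\varphi_\beta(Y^*(0),X)]$.

**Example 2.1 (Intermediate parameters).** Let $Y_\delta$ be the outcome under $\delta$. Ai, Wu and Zhang take $W(\delta)=\mathbb E\,U(Y_\delta,X,\beta^*(\delta))$, where $\beta^*(\delta)$ solves $\mathbb E\,\mathcal L'(Y_\delta-\beta)=0$. Suppose that $\beta$ ranges over a compact box on which $U$ and $\mathcal L'$ are bounded. Suppose also that, uniformly in $\delta$, both expectations are $C$-Lipschitz in $\beta$ and $\|\mathbb E\,\mathcal L'(Y_\delta-\beta)\|\ge c\|\beta-\beta^*(\delta)\|$. Then

$$W(\delta)=\max_\beta\big\{\mathbb E\,U(Y_\delta,X,\beta)-(C/c)\|\mathbb E\,\mathcal L'(Y_\delta-\beta)\|\big\},$$

and a grid of mesh $1/N$ gives Assumption 2.2.

**Example 2.2 (Maxima of expected utilities).** This is the case $q=1$, $g_\beta(z)=z$. It includes the mean and the lower-tail average $\max_\beta\mathbb E[\beta-(\beta-Y_\delta)_+/\alpha]$ of a bounded outcome. When the mean is bounded away from zero, it also includes

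$$(\mathbb EY_\delta)^2/\mathbb EY_\delta^2=\max_\beta\mathbb E[2\beta Y_\delta-\beta^2Y_\delta^2].$$

This is an increasing bi-Lipschitz transform of the criterion in the application of Ai, Wu and Zhang.

Let $\mu_{\beta t}(x)=\mathbb E[\varphi_\beta(Y,X)\mid X=x,T=t]$.

**Assumption 2.3 (Nuisance estimates).** A third of the sample yields estimates $\hat e\in[\kappa,1-\kappa]$ and $\hat\mu_{\beta t}\in[-M,M]^q$ such that $\rho=\max_{\beta,t}\|\hat e-e^*\|_{P,2}\|\hat\mu_{\beta t}-\mu_{\beta t}\|_{P,2}$ satisfies $\mathbb E\rho\le MN^{-1/2}$.

This is the usual product-rate condition. It holds trivially when $e^*$ is known. With $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$, define the doubly robust scores

$$\Gamma_{\beta t}=\hat\mu_{\beta t}(X)+\frac{1\{T=t\}}{\hat e_t(X)}\{\varphi_\beta(Y,X)-\hat\mu_{\beta t}(X)\}.$$

Let $\hat\vartheta_\beta(\delta)$ be the average of $\delta\Gamma_{\beta1}+(1-\delta)\Gamma_{\beta0}$ over the last third of the sample. Empirical welfare maximization (EWM) maximizes $\max_\beta g_\beta(\hat\vartheta_\beta(\pi))$ over $\Pi_\infty$.

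The lower bounds require welfare to respond to some change in the outcome distribution.

**Assumption 2.4 (Nondegeneracy).** There are outcome distributions $F_0,F_1$ and a function $\omega$, with $\omega(t')-\omega(t)\ge (t'-t)/M$ for $t'>t$, such that:

(i) $\mathcal P$ contains every experiment with $e^*\equiv1/2$ and covariate density at most $2$ whose conditional outcome distributions are mixtures of $F_0$ and $F_1$;

(ii) $W(\delta)=\omega(t)$ whenever $Y_\delta\sim(1-t)F_0+tF_1$.

Let $\mathcal P_0\subset\mathcal P$ contain the distributions under which some monotone policy maximizes $W$ among all policies.

## 3 Minimax Regret

**Theorem 3.1.** *Under Assumptions 2.1–2.4, for sufficiently large $N$,*

$$c\,\frac{(\log N)^{3/4}}{\sqrt N}\le\inf_{\hat\pi}\sup_{\mathcal P}\mathbb E[W^*-W(\hat\pi)]\le C\,\frac{(\log N)^{3/4}}{\sqrt N},$$

*where the infimum is over all rules with values in $\Pi_\infty$. EWM attains the upper bound.*

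The next theorem is the main result. Let

$$r_N=\sqrt{\frac{\log N}{N}}\,(\log\log N)^{3/2}.$$

**Theorem 3.2.** *Under Assumptions 2.1–2.4, for sufficiently large $N$,*

$$c\sqrt{\frac{\log N}{N}}\,(\log\log N)^{-9/4}\le\inf_{\hat\delta}\sup_{\mathcal P_0}\mathbb E[W^*-W(\hat\delta)]\le\inf_{\hat\delta}\sup_{\mathcal P}\mathbb E[W^*-W(\hat\delta)]\le Cr_N,$$

*where the infima are over all rules. If $W$ is a maximum of expected utilities, a rule with values in $\Pi_\infty$ has expected regret at most $Cr_N$ on $\mathcal P_0$.*

Correct specification does not give EWM the faster rate.

**Proposition 3.1.** *Let $W$ be the mean outcome, and let $e^*\equiv1/2$ be known. For all large $N$, there is a distribution with bounded outcomes, uniform covariates and a monotone first-best policy under which inverse-probability-weighted EWM over $\Pi_\infty$ has expected regret at least $cN^{-1/2}(\log N)^{3/4}$.*

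**Remark 3.1.** The piecewise-linear sieve of Ai, Wu and Zhang with $2^\ell\asymp\sqrt N$ knots has approximation error $O(N^{-1/2})$. The proof of Theorem 3.1 therefore applies to EWM over that sieve, although its VC bound is only $N^{-1/4}$.

## 4 A Multiscale Learning Procedure

We first solve a linear problem. Appendix C reduces nonlinear welfare to it. We observe i.i.d. pairs $(X_i,\Gamma_i)_{i\le N}$, where $\Gamma$ and the density $p$ of $X$ are bounded. Let $V(\delta)=\mathbb E[\Gamma\delta(X)]$. Write $V^*$ for its supremum over $\Pi_\infty$ and $V^{\rm fb}$ for its supremum over all policies.

Use the coordinates $s=(x_1-x_2+1)/2$ and $v=(x_1+x_2)/2$. Up to points on the boundary curve, the monotone policies are then the functions $\pi_f=1\{v\le f(s)\}$ with $f:[0,1]\to[0,1]$ 1-Lipschitz. We work on the unit square in $(s,v)$. After rescaling $\Gamma$, we may assume that $|\Gamma|\le1$, that $\mathbb E[\Gamma^2\mid X]p\le1$, and that $\tau=\mathbb E[\Gamma\mid X]p$ satisfies $|\tau|\le1$.

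With $C_0$ a large constant, set

$$R=\lceil\log_2\log\log N\rceil,\qquad n=N/2^{R+2},\qquad K=\lfloor\tfrac12\log_2n\rfloor,$$

$$\lambda=C_0K,\qquad \gamma=\frac1{4\sqrt K},\qquad k_0=\lceil4\log_2K\rceil,\qquad H=K^{2R+12}.$$

Reserve a quarter of the observations for a pilot estimate. From the rest, form $2^R+1$ subsamples with independent Poisson($n$) sizes. There are enough observations except with probability $e^{-cN}$. The last subsample, called *fresh*, is used only in Step 4.

Let $Q$ range over the half-open dyadic squares of levels $k=0,\dots,K-1$, with side $h_Q=2^{-k}$. Each square carries three orthonormal Haar functions $\psi_Q$, equal to $\pm1/h_Q$ on $Q$. We suppress the orientation index. Step 2 is run for each orientation, and the sums in Step 4 include all three.

**Step 1 (Pilot).** Let $\mathcal F$ contain the curves $f$ whose pilot estimate of $V(\pi_f)$ is within $K/\sqrt n$ of the largest.

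**Step 2 (Repeated squaring).** On one subsample, put $Z^0_Q=n^{-1/2}\sum_i\Gamma_i\psi_Q(X_i)$. Let $\bar Z^r_Q$ be $Z^r_Q$ truncated to $[-2\lambda,2\lambda]$, and define

$$Z^{r+1}_Q=\gamma\sum_{Q'\subset Q:\ h_{Q'}\le2^{-k_0}h_Q}\frac{h_{Q'}}{h_Q}\,\bar Z^r_{Q'}\tilde Z^r_{Q'},\qquad r<R.\tag{4.1}$$

Here $\tilde Z^r$ is an independent copy of $\bar Z^r$, computed from other subsamples. *Flag* $Q$ if $Z_Q^r\ge\lambda/2$ for some $1\le r\le R$ and some orientation.

**Step 3 (List).** Start a list with one curve from $\mathcal F$. Add a curve $f\in\mathcal F$ if the flagged squares met by its graph, but by no listed graph, have total side length above $K^{-3}$. Stop when no such curve exists or $H$ curves have been added.

**Step 4a (If $H$ curves were added).** At some level, the flagged squares met by listed graphs have total side length at least $HK^{-4}$. In each column of that level, discard the lowest and the highest $\lfloor HK^{-4}/4\rfloor$ of these squares. Call the remaining family $\mathcal S$. Let $\bar\pi$ be the average of the listed policies, and let $\epsilon=K^{-4}/10$. Using the fresh subsample, return

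$$\hat\delta=\bar\pi+\frac{\epsilon}{6K\lambda}\sum_{Q\in\mathcal S}\sum_{Q'\subseteq Q}\bar Z^0_{Q'}h_{Q'}\psi_{Q'}.$$

Let $\hat\pi$ be any listed policy.

**Step 4b (Otherwise).** Let $G$ be the union of the listed graphs. Put $d(Q)=\lfloor\log_2(\operatorname{dist}(Q,G)/h_Q)\rfloor$, using the sup-norm distance, and $d_r=2+(R-r)(k_0+1)$. From the fresh subsample, set

$$\hat\theta_Q=\begin{cases}Z_Q^0,&d(Q)<d_0,\\ Z_Q^0\,1\{|Z^0_Q|>\lambda/4\},&d(Q)\ge d_0,\end{cases}$$

and $\hat\theta=n^{-1/2}\sum_i\Gamma_i+\sum_Q\hat\theta_Q\psi_Q$. Return as $\hat\delta=\hat\pi$ a maximizer of $\int\hat\theta\pi_f$ over $f\in\mathcal F$.

**Theorem 4.1.** *For every $A>0$ there are constants $C_0$ and $C$ such that, for large $N$ and with probability at least $1-N^{-A}$,*

$$V(\hat\delta)\ge V^*-Cr_N\qquad\text{and}\qquad V(\hat\pi)\ge V^*-Cr_N-(V^{\rm fb}-V^*).$$

**Remark 4.1.** The intuition is as follows. Coefficients of standardized size $c$ along a curve, at all $K$ levels, are worth $cK/\sqrt n$ in welfare. Recursion (4.1) keeps the noise variance bounded and turns $c$ into roughly $c^2\sqrt K$. Iteration therefore reveals the curve when $c\gg K^{-1/2}$, so a hidden signal is worth only about $\sqrt{K/n}$. If many curves are revealed, treatment effects vary enough for a non-monotone policy to profit from them.

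## 5 Conclusion

Imposing monotonicity and knowing that it holds have different statistical costs, for linear and nonlinear welfare alike. EWM is rate-optimal in the first case only. The procedure of Section 4 establishes a rate and is not tuned for practical sample sizes. A simpler procedure, and the correct power of $\log\log N$, remain to be found.

# Appendix

*Notation.* The constants $c,C>0$ may change from line to line, and $N$ is large. "W.h.p." means with probability at least $1-N^{-A'}$, where $A'$ is fixed and as large as needed. Union bounds over polynomially many events are therefore harmless. To avoid measurability questions, the curves in Section 4 may be restricted to a finite $1/N$-net.

## A. A useful lemma

For independent uniform points $U_i\in[0,1]^2$ and independent fair signs $\varepsilon_i$, the up-right matching theorem (Shor, 1986; Leighton and Shor, 1989) states that

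$$\mathbb E\sup_{\pi\in\Pi_\infty}\Big|\sum_{i\le N}\varepsilon_i\pi(U_i)\Big|\asymp\sqrt N(\log N)^{3/4}.\tag{A.1}$$

**Lemma A.1.** *The upper bound in (A.1) holds for $\sum_i\varepsilon_ia_i\pi(X_i)$ when the $X_i$ are i.i.d. with bounded density, $|a_i|\le1$, and the signs are independent of $(a_i,X_i)_{i\le N}$. Consequently, for bounded $\Gamma$, w.h.p.*

$$\sup_{\pi\in\Pi_\infty}|(P_N-P)\Gamma\pi|\le CN^{-1/2}(\log N)^{3/4}.$$

*Proof.* Rejection sampling extracts $X_1,\dots,X_N$ from $CN$ uniform points, except with probability $e^{-cN}$. Give the unused points coefficient zero and apply the contraction principle. The second claim follows by symmetrization and the bounded differences inequality. ∎

## B. Proof of Theorem 4.1

Put $m_Q^r=\mathbb EZ^r_Q$ and $\mu^r_Q=\mathbb E\bar Z^r_Q$. Let $\theta_Q=m^0_Q=\sqrt n\int\tau\psi_Q$ and $t_Q=\min\{|\theta_Q|,\lambda\}$. By (4.1),

$$h_Qm_Q^{r+1}=\gamma\sum_{Q'\subset Q:\ h_{Q'}\le2^{-k_0}h_Q}h_{Q'}(\mu^r_{Q'})^2.\tag{B.1}$$

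The variable $Z^r_Q$ depends only on observations in $Q$. Since the subsamples are Poisson, variables attached to disjoint squares are independent.

### B.1 Properties of the recursion

**Lemma B.1.** *For every $Q$ and $r\le R$:*

*(a) $\operatorname{Var}(\bar Z^r_Q)\le1$.*

*(b) W.h.p., $|Z^r_Q-m^r_Q|\le|m^r_Q|/4+\lambda/8$. For $r=0$, the bound is $\lambda/8$.*

*(c) If $|m_Q^r|\le\lambda$, then $|\mu^r_Q-m^r_Q|\le N^{-2}$.*

*Proof.* The variable $Z_Q^0$ is compound Poisson, with variance and jumps at most $1$. This gives (a) for $r=0$, and Bernstein's inequality gives (b).

Assume (a) at stage $r$. Write $Z=Z_Q^{r+1}$, $m=m_Q^{r+1}$, $\bar Z^r=\mu+\xi$ and $\tilde Z^r=\mu+\tilde\xi$. The weights $a_{Q'}=h_{Q'}/h_Q$ are at most $K^{-4}$, and their squares sum to one at each level. We have

$$Z-m=\gamma\sum a\,\xi\tilde\xi+\gamma\sum a\,\mu(\xi+\tilde\xi),$$

and the two sums are uncorrelated.

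The first has variance $\gamma^2\sum_{Q',Q''}a_{Q'}a_{Q''}\operatorname{Cov}(\xi_{Q'},\xi_{Q''})^2$, to which only nested pairs contribute. Fix $Q'$. The variables $\xi_{Q''}$ lying $i$ levels below it are independent with variance at most one. By Bessel's inequality, their squared covariances with $\xi_{Q'}$ sum to at most one. The variance is thus at most $\gamma^2K(1+2\sum_{i\ge1}2^{-i})=3/16$.

By Cauchy–Schwarz across levels and (B.1), the second has variance at most $2\gamma^2K\sum a^2\mu^2\le2\gamma K^{-3}m$. Hence $\operatorname{Var}(Z)\le1$ whenever $m\le4\lambda$.

At one level, the terms $a\bar Z^r\tilde Z^r$ are independent and bounded by $4\lambda^2K^{-4}$. Their total variance is at most $\sum a^2(1+2\mu^2)\le1+2K^{-4}m/\gamma$. Applying Bernstein's inequality at each level and summing gives, w.h.p.,

$$|Z-m|\le C\big(K+K^{-3/4}\sqrt m+K^{-5/2}\lambda^2\big).$$

The constant does not depend on $C_0$ or $r$, so (b) follows for large $C_0$.

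If $m\le4\lambda$, (a) holds because truncation reduces variance. If $m>4\lambda$, then $\bar Z_Q^{r+1}=2\lambda$ w.h.p. by (b), and (a) holds again.

Finally, if $|m_Q^r|\le\lambda$, truncation is inactive w.h.p. and $\mathbb E(Z_Q^r)^2\le1+\lambda^2$. Cauchy–Schwarz gives (c). ∎

The lemma implies

$$|\mu_Q^r|\le2\min\{|m_Q^r|,\lambda\}+N^{-2},\qquad t_Q\le2|\mu_Q^0|+2N^{-2}.\tag{B.2}$$

Define $\mathcal E(Q)=\sum_{Q'\subseteq Q}h_{Q'}t_{Q'}^2$, summed over all orientations.

**Lemma B.2.** *W.h.p., every square with $m^r_Q>\lambda$ for some $r\ge1$ is flagged, and every flagged square satisfies $\mathcal E(Q)\ge K^{-2R}h_Q$.*

*Proof.* The first claim follows from Lemma B.1(b), which also shows that a flagged square has $m_Q^r\ge2$ for some $r\ge1$.

The set function $\bar{\mathcal E}(Q)=\mathcal E(Q)+h_Q^2/N$ is superadditive, and $\sum_{Q'\subseteq Q}h_{Q'}\le Nh_Q^2$. We claim that $h_Qm^r_Q\le K^{2r}\bar{\mathcal E}(Q)$. For $r=1$, this follows from (B.1) and (B.2). For the induction step, use $(\mu^r)^2\le2\lambda(2m^r+N^{-2})$ in (B.1) to get

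$$h_Qm^{r+1}_Q\le2\gamma\lambda(2K^{2r+1}+1)\bar{\mathcal E}(Q)\le K^{2r+2}\bar{\mathcal E}(Q).$$

Since $K^{2R}\le N$, the second claim follows. ∎

By Lemma A.1, w.h.p. $\mathcal F$ contains an optimal curve and

$$\sqrt n\{V^*-V(\pi_f)\}\le2K\quad\text{for all }f\in\mathcal F.\tag{B.3}$$

From now on, we condition on everything except the fresh subsample and assume that these events hold.

### B.2 Analysis of Step 4a

A 1-Lipschitz graph meets at most two squares of a column at a given level, and they are adjacent. Each $Q\in\mathcal S$ therefore has at least $(\lfloor HK^{-4}/4\rfloor-1)/2$ listed graphs entirely below it in its column, and as many above. Hence $\epsilon\le\bar\pi\le1-\epsilon$ on $Q$. The perturbation in Step 4a is at most $\epsilon$ in absolute value, so $\hat\delta$ is a policy.

The sides of the squares in $\mathcal S$ sum to at least $HK^{-4}/2$. By Lemma B.2, $\mathcal E:=\sum_{Q\in\mathcal S}\mathcal E(Q)\ge K^8/2$. Moreover,

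$$\sqrt n\{V(\hat\delta)-V(\bar\pi)\}=\frac{\epsilon}{6K\lambda}\sum_{Q\in\mathcal S}\sum_{Q'\subseteq Q}h_{Q'}\theta_{Q'}\bar Z^0_{Q'}.$$

W.h.p., each term with $|\theta|>\lambda$ is at least $\frac58ht^2$. Each other term has mean $h(t^2+O(\lambda N^{-2}))$, variance at most $ht^2$, and absolute value at most $2\lambda^2$. Bernstein's inequality at each level bounds the total deviation of these terms by

$$CK\big(\sqrt{K\mathcal E}+K\lambda^2\big)\le\mathcal E/8+CK^4.$$

The double sum is thus at least $\mathcal E/2-CK^4$, and $\sqrt n\{V(\hat\delta)-V(\bar\pi)\}\ge cK^2\ge4K$. By (B.3),

$$V^{\rm fb}-V^*\ge V(\hat\delta)-V^*\ge2K/\sqrt n\ge V^*-V(\hat\pi).$$

Both claims of the theorem follow in this case.

### B.3 Analysis of Step 4b

Fix $f\in\mathcal F$, and let $\mathcal T_f$ be the set of squares met by its graph. The coefficient $\langle\psi_Q,\pi_f\rangle$ is at most $h_Q$ in absolute value and vanishes for $Q\notin\mathcal T_f$.

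Truncating the Haar expansion of $\pi_f$ at level $K$ changes $\sqrt nV(\pi_f)$ by at most $2\sqrt n\,2^{-K}\le4$. W.h.p., the constant coefficient is estimated within $C\sqrt K$. Also, Lemma B.1(b) gives $|\hat\theta_Q-\theta_Q|\le t_Q$ whenever $d(Q)\ge d_0$. Therefore

$$\Big|\int\hat\theta\pi_f-\sqrt nV(\pi_f)\Big|\le C\sqrt K+\sum_{Q\in\mathcal T_f:\ d(Q)\ge d_0}h_Qt_Q+|\Xi(f)|,\tag{B.4}$$

where $\Xi(f)=\sum_{d(Q)<d_0}(Z^0_Q-\theta_Q)\langle\psi_Q,\pi_f\rangle$.

**Step 1: Signal far from the list.** We need two geometric facts.

First, for every integer $d\ge2$,

$$\sum_{Q\in\mathcal T_f:\ d(Q)=d}h_Q\le4.\tag{B.5}$$

Indeed, if $s$ lies in the column of such a square, the distance from $(s,f(s))$ to $G$ is between $(2^d-1)h_Q$ and $(2^{d+1}+2)h_Q$. For a given $s$, this allows at most two levels, each with at most two squares. Integrating over $s$ gives (B.5).

Second, the ancestor $Q$ lying $i<d(Q')$ levels above $Q'$ has $d(Q)\ge d(Q')-i-1$, because $\operatorname{dist}(Q,G)\ge\operatorname{dist}(Q',G)-h_Q$. This ancestor exists, since $d(Q')$ is at most the level of $Q'$. So if $d(Q')\ge d_r$, at least $d(Q')-d_r+1$ ancestors lie $k_0$ or more levels above $Q'$ and have $d(Q)\ge d_{r+1}$.

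Fix an orientation, and let $S_r=\sum_{Q\in\mathcal T_f:\,d(Q)\ge d_r}h_Q|\mu_Q^r|$. The second fact gives

$$\gamma\sum_{\substack{Q'\in\mathcal T_f\\ d(Q')\ge d_r}}(d(Q')-d_r+1)\,h_{Q'}(\mu^r_{Q'})^2\le\sum_{\substack{Q\in\mathcal T_f\\ d(Q)\ge d_{r+1}}}\Big[\gamma\sum_{\substack{Q'\in\mathcal T_f,\ Q'\subset Q\\ h_{Q'}\le2^{-k_0}h_Q}}h_{Q'}(\mu^r_{Q'})^2\Big].$$

If $m_Q^{r+1}\le\lambda$, the bracket is at most $h_Q(|\mu_Q^{r+1}|+N^{-2})$, by (B.1) and Lemma B.1(c). Otherwise $Q$ is flagged and meets no listed graph, and the bracket is at most $8\gamma K\lambda^2h_Q\le CK^{5/2}h_Q$. By the stopping rule, the sides of such squares sum to at most $K^{-3}$. The right-hand side is therefore at most $S_{r+1}+1$.

Cauchy–Schwarz and (B.5) now give

$$S_r^2\le\Big(4\sum_{i\le K}\frac1i\Big)\frac{S_{r+1}+1}{\gamma}\le\frac B2(S_{r+1}+1),\qquad B:=C\sqrt K\log K.$$

With $z_r=\max\{S_r/B,1\}$, this implies $z_r^2\le z_{r+1}$. Since $S_R\le4K\lambda$ and $2^R\ge\log\log N$, we obtain $z_0\le(CK^2)^{2^{-R}}\le C$. By (B.2), the middle term of (B.4) is at most $C\sqrt K\log K$.

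**Step 2: Noise near the list.** For the two orientations that integrate to zero vertically, put $U_Q(s,v)=\int_0^v\psi_Q(s,v')\,dv'$. Then $\langle\psi_Q,\pi_f\rangle=\int U_Q(s,f(s))\,ds$.

For the third, put $U_Q(s,v)=\int_0^s\psi_Q(s',v)\,ds'$. Integration by parts gives $\langle\psi_Q,\pi_f\rangle=-\int f'(s)U_Q(s,f(s))\,ds$.

In all cases, $|U_Q|\le1/2$ and $U_Q$ vanishes outside $Q$. Since $|f'|\le1$, each orientation contributes to $\sup_f|\Xi(f)|$ at most

$$\int_0^1\sup_v\Big|\sum_{d(Q)<d_0}(Z_Q^0-\theta_Q)U_Q(s,v)\Big|\,ds.$$

For fixed $s$, at most $J=CKH2^{d_0}$ squares enter the sum, and $\log J\le CR\log K$. The sum is piecewise affine in $v$, so its supremum is a maximum of $CJ$ values and one-sided limits. Each is a centered compound Poisson variable. Its variance is at most $K$, by orthonormality, and its jumps are at most $1$. Bernstein's maximal inequality gives

$$\mathbb E\sup_f|\Xi(f)|\le C\big(\sqrt{K\log J}+\log J\big)\le C\sqrt K\log K.$$

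Let $S$ be a supremum of centered Poisson integrals with variances at most $\sigma^2$ and jumps at most $b$. Then $S\le2\mathbb ES+C(\sigma\sqrt x+bx)$ with probability at least $1-e^{-x}$ (Reynaud-Bouret, 2003). Here $\sigma^2\le\|\pi_f\|_2^2\le1$ and $b\le3K/\sqrt n$. Thus $\sup_f|\Xi(f)|\le C\sqrt K\log K$ w.h.p.

**Step 3: Combining the bounds.** The error in (B.4) is at most $C\sqrt K\log K$ uniformly over $\mathcal F$, which contains an optimal curve. Hence $V^*-V(\hat\pi)\le C\sqrt{K/n}\,\log K\le Cr_N$. ∎

## C. Upper bounds in Theorems 3.1 and 3.2

Condition on the nuisance estimates. Let $\tilde\vartheta_\beta(\delta)$ be the conditional mean of $\hat\vartheta_\beta(\delta)$, and let $\tilde W=\max_\beta g_\beta(\tilde\vartheta_\beta)$. Given $X$, the bias of $\Gamma_{\beta t}$ is $(\hat\mu_{\beta t}-\mu_{\beta t})(1-e_t^*/\hat e_t)$. Cauchy–Schwarz gives

$$\sup_\delta|\tilde W(\delta)-W(\delta)|\le\epsilon_N:=C(\rho+N^{-1/2}),\qquad\mathbb E\epsilon_N\le CN^{-1/2}.$$

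Regret is bounded, so it suffices to bound it w.h.p. for $\tilde W$.

*Theorem 3.1.* Apply Lemma A.1 to every coordinate of every score. The Lipschitz property bounds the uniform error of estimated welfare over $\Pi_\infty$ by $CN^{-1/2}(\log N)^{3/4}$. The regret of EWM is at most twice this.

*Theorem 3.2, general rules.* Let $u$ range over a $1/N$-net of the unit sphere in $\mathbb R^q$. For each $(\beta,u)$, run Section 4 on the second third of the sample, with $\Gamma=u^\top(\Gamma_{\beta1}-\Gamma_{\beta0})$. Call the output $\hat\delta_{\beta u}$. W.h.p., for all $\beta$, $u$ and $\pi\in\Pi_\infty$,

$$u^\top\tilde\vartheta_\beta(\hat\delta_{\beta u})\ge u^\top\tilde\vartheta_\beta(\pi)-Cr_N.$$

By the separating hyperplane theorem, $\tilde\vartheta_\beta(\pi)$ is within $Cr_N$ of the convex hull of the points $\tilde\vartheta_\beta(\hat\delta_{\beta u})$.

Choose $\beta$ and a mixture $\delta$ of the $\hat\delta_{\beta u}$ to maximize $g_\beta(\hat\vartheta_\beta(\delta))$. By Hoeffding's inequality, the last third of the sample estimates all these points, and hence all their mixtures, within $C\sqrt{\log N/N}$. The selected mixture therefore has $\tilde W$-regret at most $Cr_N$.

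*Theorem 3.2, monotone rules.* Let $q=1$ and $g_\beta(z)=z$, and let $\pi^*\in\Pi_\infty$ be first best. Choose $\beta$ to maximize $\tilde\vartheta_\beta(\pi^*)$. Every policy $\delta$ satisfies

$$\tilde\vartheta_\beta(\delta)\le\tilde W(\delta)\le\tilde\vartheta_\beta(\pi^*)+2\epsilon_N.$$

Thus $V^{\rm fb}-V^*\le2\epsilon_N$ for the score $\Gamma_{\beta1}-\Gamma_{\beta0}$. By Theorem 4.1, the monotone output $\hat\pi_\beta$ has $\tilde\vartheta_\beta(\hat\pi_\beta)\ge\tilde W(\pi^*)-Cr_N-2\epsilon_N$. Maximizing $\hat\vartheta_{\beta'}(\hat\pi_{\beta'})$ over $\beta'$ costs a further $C\sqrt{\log N/N}$. ∎

## D. Lower bounds

The symbols $a,b,K,m,R_I,G_J$ are local to this appendix.

### D.1 Reduction and construction

Let $X$ be uniform on $\{(s,v)\in[1/4,3/4]^2\}$, so that its density in the original coordinates is $2$. Rescale this square to $[0,1]^2$. Let $\Gamma=\pm1$ have conditional mean $\tau(X)$, and let $T$ be an independent fair coin. Draw $Y$ from $F_1$ if $\Gamma(2T-1)=1$, and from $F_0$ otherwise.

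The data are then a randomized function of $(X,\Gamma)$, and

$$W(\delta)=\omega\Big(\tfrac12-\tfrac12\textstyle\int\tau+V(\delta)\Big),\qquad V(\delta)=\int\tau\delta.$$

In both lower bounds, regret in $V$ is nonnegative. By Assumption 2.4, it suffices to bound that regret from below.

Set $b=16$, $K=\lfloor\frac18\log_bN\rfloor$ and $a=1/(4\sqrt K)$. A *node* is a $b$-adic interval $I$ of level $j<K$. Given numbers $\zeta_I$ with $1/2\le|\zeta_I|\le1$, define $f_0\equiv1/2$ and, on each node $I$ of level $j$,

$$f_{j+1}(s)=f_j(s)+a\zeta_I\operatorname{dist}(s,\partial I).$$

The function $f_j$ is affine on $I$. Define the box

$$R_I=\{(s,v):s\text{ in the middle half of }I,\ |v-f_j(s)|\le a|I|/16\},$$

whose area is $|R_I|=a|I|^2/16$.

Call $I$ *live* if $|f_i'|\le1/2$ on $I$ for all $i\le j$. Let $f$ be the curve obtained by adding only the tents of live nodes. It is 1-Lipschitz.

Over the middle half of $I$, its tent moves the curve by at least $a|I|/8$. All later tents move it by at most $a|I|/30$, and later boxes have half-height at most $a|I|/256$. Consequently, the boxes are pairwise disjoint. Moreover, a live box lies below $f$ if $\zeta_I>0$ and above $f$ if $\zeta_I<0$.

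If the $\zeta_I$ are independent and symmetric, the slope at a given $s$ is a martingale with variance at most $1/16$. By Kolmogorov's inequality, each node is live with probability at least $3/4$.

### D.2 Lower bound in Theorem 3.1

Divide the square into $\nu^2$ equal cells, where $\nu=\lceil C_1\sqrt N\rceil$. Let $\tau$ be an independent fair sign on each cell.

Construct $f$ level by level. At a live node $I$, let $\zeta_I$ be the sign of the sum of $\tau$ over the cells contained in $R_I$, breaking ties at random. There are at least $\nu^2|R_I|/2$ such cells, and none has been inspected before. The $\zeta_I$ are therefore independent fair signs. Uninspected cells have conditional mean zero given the construction. Khintchine's inequality gives

$$\mathbb EV^*\ge\mathbb EV(\pi_f)\ge\frac c\nu\sum_I|R_I|^{1/2}\ge\frac{c(\log N)^{3/4}}{\nu}.$$

Given the data, the mean of $\tau$ equals $\tau$ on visited cells and zero elsewhere. Let $a_i$ indicate that observation $i$ is the first in its cell. The boundary of a monotone policy meets at most $3\nu$ cells. By Lemma A.1, every rule with values in $\Pi_\infty$ satisfies

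$$\mathbb EV(\hat\pi)\le\frac1{\nu^2}\,\mathbb E\sup_{\pi\in\Pi_\infty}\sum_ia_i\Gamma_i\pi(X_i)+\frac3\nu\le\frac{C(\log N)^{3/4}}{C_1\nu}+\frac3\nu.$$

For a large constant $C_1$, this is less than half the preceding bound. ∎

### D.3 Lower bound in Theorem 3.2

Let the $\zeta_I$ be independent and uniform on $[-1,-1/2]\cup[1/2,1]$. Put $m=\lceil2\log_bK\rceil$. Call a node *trimmed* if, for some $j$, it lies within the first or last level-$(j+m)$ subinterval of a level-$j$ node. At each level, the trimmed nodes have total length at most $2/K$.

With $u_I=1_{R_I}/|R_I|^{1/2}$ and a small constant $c_0$, set

$$\tau=\frac{\varsigma}{\sqrt N}\sum_{I\text{ live, untrimmed}}\operatorname{sign}(\zeta_I)\,u_I,\qquad\varsigma^4=\frac{c_0}{Km^9}.$$

Then $|\tau|\le1/2$ and $\pi_f$ is first best, so the distribution belongs to $\mathcal P_0$.

Fix an untrimmed node $I$. Condition on $|\zeta_I|$ and on all variables outside the subtree of $I$, and suppose that $I$ is live. Let $P_\pm$ be the distribution of the sample given $\operatorname{sign}(\zeta_I)=\pm1$, averaged over the descendants' variables. We will show that

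$$\operatorname{TV}(P_+,P_-)\le1/2.\tag{D.1}$$

Given (D.1), any rule misassigns on average at least a quarter of $R_I$. Summing over nodes, its expected regret is at least

$$cK\varsigma\sqrt{a/N}\ge c\sqrt{K/N}\,m^{-9/4},$$

which is the claimed bound.

**Step 1: Reduction to two independent curves.** Let $P_\circ$ be the distribution obtained by deleting from $\tau$ the terms of $I$ and its descendants. Let $\tau_1,\tilde\tau_1$ be two conditionally independent copies of the deleted part, sharing $\zeta_I$. Tildes mark the second copy. The remaining part of $\tau$ vanishes on their supports, so

$$1+\chi^2(P_\pm,P_\circ)=\mathbb E\Big(1+\int\tau_1\tilde\tau_1\Big)^N\le e^{\varsigma^2}\,\mathbb Ee^{\varsigma^2\mathcal M}.$$

Here $\mathcal M$ is the sum of the signed inner products $\langle u_J,\tilde u_{J'}\rangle$ over strict descendants of $I$ that are live and untrimmed in their respective copies.

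For a strict descendant $J$ of level $j$, the function $D=(f_j-\tilde f_j)/a$ is affine on $J$, with a slope $\sigma$ satisfying $|\sigma|\le2K$. Define

$$w(J)=(1+|\sigma|)^{-2}\,1\{J\text{ untrimmed},\ \textstyle\inf_J|D|\le2|J|\}.$$

For untrimmed $J$, the set $E_J=\{s\in J:|D(s)|\le2|J|\}$ has length at most $5|J|\sqrt{w(J)}$.

For $J'\subseteq J$, the boxes $R_{J'}$ and $\tilde R_J$ can meet only over $E_J$. The same is true with the copies exchanged. Both inner products are therefore at most $o(J',J):=2|E_J\cap J'|/|J|$. Summing over the nodes $i$ levels below $J$ gives

$$\sum_{J'}o(J',J)^2\le C\sqrt{w(J)}\,\min\{\sqrt{w(J)},b^{-i}\}.\tag{D.2}$$

Reveal the pairs $(\zeta_{J'},\tilde\zeta_{J'})$ one at a time, from coarse levels to fine ones. Assign each term of $\mathcal M$ to its finer node. Boxes and liveness are predictable, so this makes $\mathcal M$ a martingale. At an untrimmed $J'$, its increment is bounded by the predictable quantity $B_{J'}=2\sum_{J'\subseteq J\subsetneq I}o(J',J)$.

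Apply Cauchy–Schwarz with weights $(1+i)^2$, then (D.2). Since nonzero values of $\sqrt w$ are at least $1/(1+2K)$, we get $\sum B_{J'}^2\le Cm^3\sum w(J)$.

Hoeffding's lemma gives $\mathbb E\exp(2\varsigma^2\mathcal M-2\varsigma^4\sum B_{J'}^2)\le1$. Another application of Cauchy–Schwarz yields

$$\mathbb Ee^{\varsigma^2\mathcal M}\le\Big(\mathbb E\exp\Big\{\eta\sum_{J\subsetneq I}w(J)\Big\}\Big)^{1/2},\qquad\eta=C\varsigma^4m^3.\tag{D.3}$$

**Step 2: Expected overlap.** Let $G_J$ be the conditional expectation of $\sum_{J'\subseteq J}w(J')$, given the variables of the strict ancestors of $J$. We claim that

$$G_J\le\Lambda\sqrt{w(J)},\qquad\Lambda=C\sqrt K\,m^3.\tag{D.4}$$

Rescale $J$ to $[0,1]$, dividing $D$ by $|J|$. Subsequent tents change $D$ by at most $16/15$, and descendants of trimmed nodes are trimmed. Hence $G_J=0$ if $w(J)=0$.

Otherwise, the difference and its slope at $s$ after $k\ge1$ further levels are

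$$D_k(s)=D(s)+\sum_{i<k}\Delta_i\ell_i(s),\qquad\sigma_k=\sigma+\sum_{i<k}\pm\Delta_i.$$

Here $\ell_i(s)$ is the distance from $s$ to the grid $b^{-i}\mathbb Z$, and the signs depend only on $s$. The $\Delta_i$ are i.i.d. and symmetric, bounded by $2$, with density at most $1$.

Let $\sigma'$ be $\sigma_k$ without its $\Delta_0$ term. A node containing $s$ at this depth has positive weight only if $|D_k(s)|\le(4+|\sigma'|)b^{-k}$. Integrating first over $\Delta_0$ bounds the expected total weight at depth $k$ by

$$C\int_{S_k}\min\{b^k,1/\ell_0(s)\}\ \mathbb E(1+|\sigma'|)^{-1}\,ds,\tag{D.5}$$

where $S_k$ is the set of $s$ at which positive weight is possible.

For $k\le2m$, use $(1+|\sigma'|)^{-1}\le(1+2k)/(1+|\sigma|)$. These depths contribute at most $Cm^3/(1+|\sigma|)$ in total.

For $k>2m$, the density of $\sigma'$ is at most $C/\sqrt k$ by the local limit theorem. Hence $\mathbb E(1+|\sigma'|)^{-1}\le Cm/\sqrt k$. On $S_k$, trimming gives $\ell_0(s)\ge b^{-m}$, and therefore

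$$|D(s)|\le2\sum_i\min\{\ell_0(s),b^{-i}\}+(2+2K)b^{-k}\le C_2m\,\ell_0(s).$$

On $(0,1/2]$, this reads $|D(0)/s+\sigma|\le C_2m$. If $|\sigma|\ge2C_2m$, it confines $s$ to an interval whose endpoints have ratio at most $1+4C_2m/|\sigma|$. Otherwise, use $\int_{b^{-m}}^{1/2}ds/s\le Cm$. The right half is symmetric. In both cases,

$$\int_{S_k}\frac{ds}{\ell_0(s)}\le\frac{Cm^2}{1+|\sigma|}.$$

Summing (D.5) over $k\le K$ proves (D.4).

**Step 3: Exponential moment.** Choose $c_0$ so small that $4b\eta\Lambda^2\le1$. Put $U_J=2\eta G_J-\eta w(J)$. By (D.4), $0\le U_J\le1/b$ and $bU_J^2\le\eta w(J)$.

We show by backward induction that the conditional expectation of $\exp\{\eta\sum_{J'\subseteq J}w(J')\}$ is at most $e^{U_J}$. Equality holds at the last level. Given the variables at $J$, the subtrees of its $b$ children $J_1,\dots,J_b$ are independent. Since $e^x\le1+x+x^2$ on $[0,1]$, the expectation is at most

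$$e^{\eta w(J)}\,\mathbb Ee^{\sum_iU_{J_i}}\le\exp\Big\{\eta w(J)+\mathbb E\sum_i\big(U_{J_i}+bU_{J_i}^2\big)\Big\}\le\exp\Big\{\eta w(J)+2\eta\,\mathbb E\sum_iG_{J_i}\Big\}=e^{U_J}.$$

Apply this bound to the children of $I$ in (D.3). It gives $1+\chi^2(P_\pm,P_\circ)\le\exp(\varsigma^2+b\eta\Lambda)$, which tends to one uniformly. This proves (D.1). ∎

### D.4 Proof of Proposition 3.1

Return to the original coordinates, with $X$ uniform. Let $\Gamma=-\Delta$ on $[0,1/2]^2$, let $\Gamma$ be a fair sign on $(1/2,1]^2$, and let $\Gamma=0$ elsewhere. Set $Y^*(1)=\Gamma/2$ and $Y^*(0)=-\Gamma/2$. Treating nobody is first best, and EWM maximizes $P_N\Gamma\pi$.

By (A.1), symmetry and bounded differences, with probability tending to one some monotone policy collects at least $c_1N^{-1/2}(\log N)^{3/4}$ from the upper square. Let $\Delta$ be half this amount. The maximum of $P_N\Gamma\pi$ is then positive, so every maximizer treats a point of the upper square. By monotonicity, it treats the whole lower square and has regret $\Delta/4$. ∎
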